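# Subpolynomial Rates for Deep Calibration of Basket Options in Rough Volatility Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the price of a European put on a basket of $d$ assets as a function of all spot prices and all model parameters. Each asset has its own parameters, taken from a fixed compact set, and an untruncated lognormal Volterra volatility, for example a rough Bergomi volatility with its own Hurst index. We assume that a fixed number of common Brownian motions drives these volatilities, and that all assets have a uniformly positive loading on one further common Brownian motion which drives prices only. Independent idiosyncratic risk is allowed. We prove that ReLU networks attain uniform accuracy $\varepsilon$, for basket moneyness up to $1/\varepsilon$, with size

$$\mathfrak C\big(d+e^{\mathfrak C\log^\gamma(1/\varepsilon)}\big)\log^{\mathfrak p}(d/\varepsilon),\qquad \gamma<1.$$

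This is almost linear in $d$ and grows more slowly than every power of $1/\varepsilon$. The main step bounds the separation rank of the pricing map by $e^{\mathfrak C\log^\gamma(1/\varepsilon)}$, independently of $d$. Conversely, in a rough Bergomi model with one volatility factor and varying Hurst indices, the rank is at least $e^{c\log^{1/5}(1/\varepsilon)}$ for small $\varepsilon$ and large $d$.

***Keywords:*** deep calibration, rough volatility, basket option, factor model, separation rank, cubature, expression rate

***MSC2020 classification:*** 91G60, 68T07, 60G22, 41A63

## 1 Introduction

This paper shows that, in a class of rough volatility factor models, deep neural networks (DNNs) approximate parametric basket prices faster than any algebraic rate and without the curse of dimensionality.

In the two-step approach to deep calibration [3, 13], a network replaces the map from model parameters to option prices, and the parameters are then fitted through the network. Biagini, Gonon and Walter [5] gave this approach quantitative error bounds. For Markovian models with Lipschitz coefficients, they obtain mean square accuracy $\varepsilon$ with size $\mathfrak Cd^{\mathfrak p}\varepsilon^{-\mathfrak q}$, where $\mathfrak q\ge4$, and they apply this to a stopped multi-asset Heston model with a common market factor. They also treat one rough Bergomi asset with truncated volatility. There the exponent exceeds $8/\underline H$, where $\underline H$ is the smallest Hurst index.

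Their networks emulate a Monte Carlo simulation. The practical reason to use a network, however, is that it should be cheaper than simulation. We ask whether this can be proved when the volatility is rough and the number of parameters grows with the number of assets.

To be specific, let $U_d(x,\theta)$ be the price of a basket put with unit strike, where asset $i$ has spot value $x_i\ge0$ and parameter $\theta_i$ in a compact box. We consider lognormal Volterra volatilities which depend analytically on $\theta_i$ and are driven by $r$ common Brownian motions. Every asset has a uniformly positive loading on a further common Brownian motion which does not drive volatility. Each asset may also carry its own price noise and an independent rough volatility component. Under these conditions (Assumption 2.1) we prove the following, with an explicit $\gamma<1$.

1. Up to an error $\varepsilon(1+\sum_ix_i)$, the map $U_d$ is a sum of at most $e^{\mathfrak C\log^\gamma(1/\varepsilon)}$ products of single-asset functions. The same functions serve for every $d$ (Theorem 2.1).
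2. A DNN of size $\mathfrak C(d+e^{\mathfrak C\log^\gamma(1/\varepsilon)})\log^{\mathfrak p}(d/\varepsilon)$ has uniform error at most $\varepsilon$ on $\{\sum_ix_i\le1/\varepsilon\}$. It sees the basket only through polylogarithmically many sums over the assets (Theorem 2.2).
3. In a rough Bergomi model with $r=1$ whose assets differ only in spot value and Hurst index, at least $e^{c\log^{1/5}(1/\varepsilon)}$ products are needed once $\varepsilon$ is small and $d\ge2\log^{1/5}(1/\varepsilon)$ (Theorem 3.1).

In the model of the third result, the worst-case rank over $d$ therefore grows faster than every power of $\log(1/\varepsilon)$ and more slowly than every power of $1/\varepsilon$.

The closest earlier result is due to Elbrächter, Grohs, Jentzen and Schwab [8]. They pass from a low-rank formula to networks of size $O(d^{2+1/n}\varepsilon^{-1/n})$, for any $n$, for a maximum option on uncorrelated Black–Scholes assets with fixed parameters. For exponential Lévy models, Gonon and Schwab [12] obtain size $\varepsilon^{-2}$ times a polynomial in $d$, polylogarithmic size with an exponent growing with $d$, and dimension-independent algebraic rates under sparsity conditions. Glau, Kressner and Statti [11] observe low rank in parametric pricing numerically and note that theory explains it only in part. Ranks that level off as assets are added are reported for a factor model in [21]. For factor structure in equity options see [7], and for index options under rough volatility see [9]. We know of no earlier bound that is subpolynomial in $1/\varepsilon$ and polynomial in $d$ for correlated assets with rough volatility.

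Conditioning on the common noise makes the assets independent. In a Black–Scholes factor model this leaves an integral of fixed dimension. Here it leaves an integral over path space, because assets with different parameters depend on different functionals of the common path. Our main observation is that, outside an event of probability $\varepsilon$, time splits into $o(\log(1/\varepsilon))$ windows on which the log-volatilities of *all* possible assets have bounded oscillation. This yields a cubature formula with subpolynomially many paths, valid for all baskets at once.

Several tools are borrowed. The count of windows adapts the greedy partition of Cass, Litterer and Lyons [6]. Matching moments separately on small cells is the idea behind the recombination method of Litterer and Lyons [14] for cubature on Wiener space [15]. The use of power sums in a permutation-invariant network comes from [20].

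Our results have limits. The factor structure is essential to the proofs, and they do not cover an idiosyncratic Brownian motion inside the volatility that multiplies the common noise. In particular, the Heston model of [5] is not included. The constants depend on $r$, and $\gamma\to1$ as $\underline H\to0$. The upper bounds are asymptotic existence results and do not address training. The lower bound concerns rank, not network size.

Section 2 treats the general model. Section 3 applies the results to the rough Bergomi model and proves the lower bound. The Appendix states the standard results that we use.

## 2 Deep Calibration for Factor Models with Lognormal Volterra Volatility

Let $(\Omega,\mathcal F,\mathbb F,\mathbb Q)$ satisfy the usual conditions and carry independent Brownian motions $B^0,\dots,B^r$ and $\tilde W^1,\tilde W^2,\dots$. We call $B=(B^0,\dots,B^r)$ the common noise. Maturity and strike are both equal to one. The parameters of each asset lie in $\Theta=[-1,1]^m$. Any other compact box reduces to this one by an affine map.

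The model is specified by loadings $a(\theta)=(a_0(\theta),\dots,a_r(\theta))$ and $\tilde a(\theta)$, a function $\mu(\theta,t)$, and a kernel $\mathcal K(\theta,t)$ with $r$ components.

**Assumption 2.1.** There are an open set $\mathcal D\subset\mathbb C^m$ containing $\Theta$ and constants $A\ge1$ and $h\in(0,1/2)$ such that the following holds. The functions $a,\tilde a,\mu(\cdot,t),\mathcal K(\cdot,t)$ are holomorphic on $\mathcal D$ and real on $\Theta$, and $\mathcal K$ is continuously differentiable in $t\in(0,1]$. Moreover:

1. $|a|+|\tilde a|+|\mu|\le A$ and $|\mu(\theta,t)-\mu(\theta,s)|\le A|t-s|^h$ for $\theta\in\mathcal D$ and $s,t\in[0,1]$.
2. $|\mathcal K(\theta,t)|+t|\partial_t\mathcal K(\theta,t)|\le At^{h-1/2}$ for $\theta\in\mathcal D$ and $t\in(0,1]$.
3. $a_0\ge1/A$ on $\Theta$.

The log-volatility is

$$Y_t(\theta)=\mu(\theta,t)+Z_t(\theta),\qquad Z_t(\theta)=\sum_{k=1}^r\int_0^t\mathcal K_k(\theta,t-s)\,dB^k_s .$$

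It does not involve $B^0$. The integrated variance and the common log-return are

$$\Sigma(\theta)=\int_0^1e^{2Y_t(\theta)}dt,\qquad R(\theta)=\sum_{k=0}^r\Big(a_k(\theta)\int_0^1e^{Y_t(\theta)}dB^k_t-\frac12a_k(\theta)^2\,\Sigma(\theta)\Big).$$

Let $\tilde R^1,\tilde R^2,\dots$ be either all zero, or independent copies of the field $R$ of a second model satisfying Assumption 2.1. They are independent of $B$ and of the $\tilde W^i$. Since positive local martingales are supermartingales, $\mathbb E[e^{\tilde R^i(\theta)}]\le1$.

With $\mathcal E$ the stochastic exponential, the terminal value of asset $i$ is

$$X^i=x_i\,\mathcal E\Big(\int_0^\cdot e^{Y_t(\theta_i)}\big(a(\theta_i)\cdot dB_t+\tilde a(\theta_i)\,d\tilde W^i_t\big)\Big)_1\;e^{\tilde R^i(\theta_i)}.$$

Basket weights are absorbed in $x\in[0,\infty)^d$, and we write $|x|_1=\sum_ix_i$. Our object is the pricing map

$$U_d(x,\theta)=\mathbb E[(1-I)^+],\qquad I=\sum_{i=1}^dX^i,\qquad \theta=(\theta_1,\dots,\theta_d)\in\Theta^d .$$

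The variables $g_i=\Sigma(\theta_i)^{-1/2}\int_0^1e^{Y_t(\theta_i)}d\tilde W^i_t$ are independent standard Gaussians, independent of $B$. Hence

$$X^i=x_i\,e^{L(\theta_i,g_i)+\tilde R^i(\theta_i)},\qquad L(\theta,g)=R(\theta)+g\,\tilde a(\theta)\sqrt{\Sigma(\theta)}-\tfrac12\tilde a(\theta)^2\Sigma(\theta).\tag{2.1}$$

**Notation 2.1.** Constants $C,c>0$ may change from line to line. They depend on the model, but never on $d$, $x$, $\theta$ or the accuracy. The real number $\ell$ stands for the logarithm of the inverse accuracy, and is always assumed to exceed a sufficiently large constant. We put $b=3+2/h$.

**Remark 2.1.** Let $z=1+\mathrm iu$ with $u\in\mathbb R$. On $(0,\infty)$ the function $y\mapsto e^{-zy}$ is $|z|$-Lipschitz, both in $y$ and in $\log y$. For complex $y$,

$$|e^{-zy}|\le1\quad\text{if }|\arg y|\le\frac1{2|z|},\tag{2.2}$$

because $\operatorname{Re}(ze^{\mathrm i\phi})\ge\cos\phi-|z||\phi|$. The sector in (2.2) is closed under sums. This is why the number of assets will not enter our estimates.

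### 2.1 Pathwise decomposition of the system

We expand real functions on $\Theta$ in tensor Chebyshev polynomials, $f=\sum_{\alpha\in\mathbb N_0^m}f_\alpha T_\alpha$. Fix $\mathfrak r>1$ such that the closed Bernstein polyellipse with parameter $\mathfrak r^3$ lies in $\mathcal D$. By (A3), a bounded holomorphic function on $\mathcal D$ satisfies

$$|f_\alpha|\le2^m\,\mathfrak r^{-3|\alpha|}\sup_{\mathcal D}|f|.\tag{2.3}$$

Define

$$\|f\|=\sum_\alpha\mathfrak r^{|\alpha|}|f_\alpha|,\qquad \|f\|_*=\sum_\alpha\mathfrak r^{2|\alpha|}|f_\alpha| .$$

Both norms are submultiplicative, since $2T_jT_k=T_{j+k}+T_{|j-k|}$. If $\|f\|<\infty$, then $f$ extends holomorphically to a fixed complex neighbourhood of $\Theta$, on which $|f|\le\|f\|$. Truncating its series at total degree $n$ causes a uniform error of at most $\mathfrak r^{-n}\|f\|$ on $\Theta$.

**Lemma 2.1.** Under Assumption 2.1, $Y$ has a version for which

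$$\Gamma=\|Y_0\|_*+\sup_{s<t}\frac{\|Y_t-Y_s\|_*}{|t-s|^{h/2}}$$

satisfies $\mathbb E[\Gamma]<\infty$ and $\mathbb Q(\Gamma>\ell)\le e^{-c\ell^2}$.

*Proof.* By (2.3), the Chebyshev coefficients of the kernel satisfy, for $0<s<t\le 1$,

$$|\mathcal K_\alpha(t)|\le C\mathfrak r^{-3|\alpha|}t^{h-1/2},\qquad|\mathcal K_\alpha(t)-\mathcal K_\alpha(s)|\le C\mathfrak r^{-3|\alpha|}\int_s^ty^{h-3/2}dy.\tag{2.4}$$

By Itô's isometry, the increments of the Gaussian process $Z_\alpha$ have standard deviation at most $C\mathfrak r^{-3|\alpha|}|t-s|^h$. By Kolmogorov's criterion and (A1), its Hölder seminorm of order $h/2$ has $L^p$-norm at most $C\mathfrak r^{-3|\alpha|}\sqrt p$ for $p\ge1$. The coefficients of $\mu$ are controlled directly by (2.3). Summing with weights $\mathfrak r^{2|\alpha|}$ gives $\|\Gamma\|_{L^p}\le C\sqrt p$. Markov's inequality with $p=c\ell^2$ gives the tail bound. ∎

We introduce stopping times that do not depend on $\theta$:

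$$\tau_0=0,\qquad\tau_{j+1}=\inf\{t\ge\tau_j:\|Y_t-Y_{\tau_j}\|_*=1\}\wedge1,\qquad N=\min\{j:\tau_j=1\}.$$

It is crucial that the exponent in the next lemma exceeds one.

**Lemma 2.2.** Under Assumption 2.1, $\mathbb Q(N>n)\le\exp(-cn^{1+2h})$ for all large $n$.

*Proof.* For $f\in L^2([0,1];\mathbb R^r)$, let $Z^f_t=\int_0^t\mathcal K(\cdot,t-u)\cdot f(u)\,du$. Let $\mathcal Mf$ be the Hardy–Littlewood maximal function of $|f|1_{[0,1]}$. Splitting the integral into dyadic shells around $y$ gives

$$\int_0^s(y-u)^{h-3/2}|f(u)|\,du\le C(y-s)^{h-1/2}\mathcal Mf(y),\qquad y>s.$$

By (2.4), the Cauchy–Schwarz inequality and $|f|\le\mathcal Mf$,

$$\begin{aligned}\|Z^f_t-Z^f_s\|_*&\le C\int_s^t(t-u)^{h-1/2}|f(u)|\,du+C\int_s^t(y-s)^{h-1/2}\mathcal Mf(y)\,dy\\&\le C|t-s|^h\,\|\mathcal Mf\|_{L^2(s,t)} .\end{aligned}\tag{2.5}$$

Let $F$ be the supremum of $\sum_j\|Z_{t_j}-Z_{s_j}\|_*$ over all families of at most $n$ non-overlapping intervals $[s_j,t_j]$ of length at most $2/n$. Lemma 2.1 gives $\mathbb E[F]\le Cn^{1-h/2}$.

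Choosing rational endpoints and signs for finitely many coefficients, we can write $F$ as a supremum of countably many Wiener integrals. The standard deviation of a Wiener integral is its largest value when $dB$ is replaced by $f\,dt$ with $\|f\|_{L^2}\le1$. By (2.5) and the $L^2$-boundedness of $\mathcal M$, these standard deviations are at most

$$Cn^{-h}\sup_{\|f\|_{L^2}\le1}\sum_j\|\mathcal Mf\|_{L^2(s_j,t_j)}\le Cn^{1/2-h}.$$

Hence (A1) yields $\mathbb Q(F\ge n/4)\le\exp(-cn^{1+2h})$ for large $n$.

If $N>n$, at least $n/2$ of the first $n$ windows have length at most $2/n$. On each of these the increment of $Y$ has $\|\cdot\|_*$-norm one. For large $n$ the increment of $\mu$ has norm at most $1/2$. Thus $F\ge n/4$. ∎

Define

$$G_j=\sum_{k=0}^ra_k\int_{\tau_j}^{\tau_{j+1}}e^{Y_t-Y_{\tau_j}}dB^k_t,\qquad\Sigma_j=\int_{\tau_j}^{\tau_{j+1}}e^{2(Y_t-Y_{\tau_j})}dt,$$

where the integrals are taken coefficient by coefficient. From now on we use the versions

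$$\Sigma=\sum_{j<N}e^{2Y_{\tau_j}}\Sigma_j,\qquad R=\sum_{j<N}e^{Y_{\tau_j}}G_j-\frac12\sum_{k=0}^ra_k^2\,\Sigma .\tag{2.6}$$

For $\theta\in\Theta$ put $S(\theta)=\max_{j<N}e^{Y_{\tau_j}(\theta)}$.

**Proposition 2.1.** Under Assumption 2.1 there are $B$-measurable events $\Omega_\ell$, increasing in $\ell$, with $\mathbb Q(\Omega_\ell^c)\le e^{-\ell}$, on which the following holds.

1. $N\le C\ell^{1/(1+2h)}\le\ell$, and $\|Y_{\tau_j}\|,\|G_j\|,\|\Sigma_j\|\le\ell$ for all $j<N$.
2. For every $\theta\in\Theta$, we have $c\ell^{-2/h}\le\Sigma(\theta)\le e^2S(\theta)^2$ and $R(\theta)\le\ell^{b+2}$.
3. If $S(\theta)\ge\ell^b$, then $R(\theta)\le-S(\theta)$.

*Proof.* On $[\tau_j,\tau_{j+1}]$ we have $\|e^{Y_t-Y_{\tau_j}}\|_*\le e$. Hence $\|\Sigma_j\|\le e^2$. Also, the Itô integral of the $\alpha$-th coefficient has $L^p$-norm at most $C\sqrt p\,\mathfrak r^{-2|\alpha|}$. Summing with weights $\mathfrak r^{|\alpha|}$ gives $\mathbb Q(\|G_j\|>\ell)\le e^{-c\ell^2}$, as in Lemma 2.1. Set

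$$\Omega_\ell=\Big\{N\le C_0\ell^{1/(1+2h)},\ \Gamma\le\ell,\ \max_{j<N}\|G_j\|\le\ell\Big\}.$$

For a large constant $C_0$, Lemmas 2.1 and 2.2 and a union bound give the probability estimate and part 1.

The upper bound on $\Sigma$ follows from the definition of the windows. Since $\Gamma\le\ell$, we have $|Y_t(\theta)-Y_{\tau_j}(\theta)|\le1$ whenever $|t-\tau_j|\le\ell^{-2/h}$. Hence $\Sigma\ge e^{-2}\ell^{-2/h}S^2$, and $S\ge e^{Y_0}\ge e^{-A}$. By (2.6) and $a_0\ge1/A$,

$$R\le\ell^2S-c\,\ell^{-2/h}S^2 .$$

This is at most $\ell^{b+2}$ if $S\le\ell^b$. It is at most $(\ell^2-c\ell^3)S\le-S$ if $S\ge\ell^b$. ∎

Part 3 says that an asset whose volatility becomes very large ends up almost worthless. It replaces the truncation of the volatility.

### 2.2 Approximation of the payoff by exponentials

The put payoff has a kink. The common loading on $B^0$ nevertheless lets us replace it, in expectation, by a short sum of exponentials.

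**Proposition 2.2.** Under Assumption 2.1 there are at most $\ell^C$ pairs $(w_k,z_k)\in\mathbb C^2$ with $\sum_k|w_k|\le2$, $\operatorname{Re}z_k=1$ and $|z_k|\le\ell^b$, such that for all $d,x,\theta$,

$$\Big|U_d(x,\theta)-\sum_kw_k\,\mathbb E[e^{-z_kI}]\Big|\le Ce^{-\ell}.$$

*Proof. Step One: a common Gaussian direction.* Let $t_*=\ell^{-2/h}$ and $\xi=B^0_{t_*}/\sqrt{t_*}$. Let $\mathcal H$ be generated by $B^1,\dots,B^r$, the $g_i$, the $\tilde R^i$ and the process $B^0_t-(t\wedge t_*)B^0_{t_*}/t_*$. Then $\xi$ is standard Gaussian and independent of $\mathcal H$. As $Y$ does not involve $B^0$,

$$I=I(\xi)=\sum_ic_ie^{v_i\xi},\qquad v_i=a_0(\theta_i)\,t_*^{-1/2}\int_0^{t_*}e^{Y_t(\theta_i)}dt,$$

with $\mathcal H$-measurable $c_i\ge0$. On $\{\Gamma\le\ell\}\in\mathcal H$ we have $|Y_t(\theta_i)|\le A+1$ for $t\le t_*$. On this event, therefore, all $v_i$ lie in $[\underline v,1]$, where $\underline v=\ell^{-1-1/h}$.

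*Step Two: removal of high frequencies.* With $z=1+\mathrm iu$, Laplace inversion gives

$$(1-y)^+=\frac1{2\pi}\int_{\mathbb R}e^{z(1-y)}z^{-2}du.$$

Put $n=\lceil\ell\rceil$ and $u_0=\ell^{3+1/h}$. We use an Ehrenpreis cut-off: let $\chi$ be the convolution of $1_{[-2u_0,2u_0]}$ with $n$ uniform densities on $[-u_0/n,u_0/n]$. It is even, equals one on $[-u_0,u_0]$, and vanishes outside $[-3u_0,3u_0]$. It satisfies $|\chi^{(j)}|\le(n/u_0)^j$ almost everywhere for $j\le n$. For $u\ge u_0$ and $j\le n$ we also have $|\partial_u^jz^{-2}|\le|z|^{-2}(2n/u_0)^j$. By Leibniz's rule,

$$\big|\partial_u^n\big((1-\chi)z^{-2}\big)\big|\le|z|^{-2}(3n/u_0)^n.\tag{2.7}$$

Define

$$\phi(y)=\frac1{2\pi}\int_{\mathbb R}\chi(u)\frac{e^{z(1-y)}}{z^2}du,\qquad E(y)=\frac1{2\pi}\int_0^\infty(1-\chi(u))\frac{e^{z(1-y)}}{z^2}du .$$

For real $y$ we have $(1-y)^+-\phi(y)=2\operatorname{Re}E(y)$. Since $|e^{z(1-y)}|=e^{1-\operatorname{Re}y+u\operatorname{Im}y}$, the function $E$ is bounded and continuous on $\{\operatorname{Re}y\ge0,\operatorname{Im}y\le0\}$, and holomorphic in the interior.

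Suppose $y=0$ or $\arg y\in[-1,-\underline v]$. If $|y|\ge1/2$, then $\operatorname{Im}y\le-\underline v/4$, so $|E(y)|\le Ce^{-\ell^2/4}$. If $|y|\le1/2$, we integrate by parts $n$ times, and (2.7) gives $|E(y)|\le C(6n/u_0)^n$. In both cases $|E(y)|\le e^{-\ell}$.

Now condition on $\mathcal H$ and work on $\{\Gamma\le\ell\}$. For $t\in\mathbb R$ and $s\in[0,1]$, the number $I(t-\mathrm is)$ is zero or has argument in $[-s,-s\underline v]$. Shifting the contour by $-\mathrm i$ gives

$$\big|\mathbb E[E(I)\mid\mathcal H]\big|=\Big|\frac1{\sqrt{2\pi}}\int_{\mathbb R}E\big(I(t-\mathrm i)\big)e^{-(t-\mathrm i)^2/2}dt\Big|\le e^{1/2-\ell}.$$

With Lemma 2.1 this yields $|U_d-\mathbb E[\phi(I)]|\le Ce^{-\ell}$.

*Step Three: discretisation.* Write $\phi(y)=\int e^{-zy}\,w(du)$, where $w$ is a complex measure on $[-3u_0,3u_0]$ of total variation at most $e/2$. Let $n'=\lceil30u_0\ell\rceil$. Apply (A2) to $|w|$, with the constant function and the real and imaginary parts of $u^j\,dw/d|w|$ for $j\le n'$. This gives a complex measure with at most $2n'+3$ atoms, the same moments up to order $n'$, and total variation at most $e/2$.

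For $0\le y\le\ell$, the Taylor polynomial of $u\mapsto e^{-\mathrm iuy}$ of degree $n'$ has error at most $e^{-n'}$ on $[-3u_0,3u_0]$. For $y\ge\ell$, we have $|e^{-zy}|\le e^{-\ell}$. So the discrete measure reproduces $\phi$ on $[0,\infty)$ up to $Ce^{-\ell}$. Finally, $1+3u_0\le\ell^b$. ∎

### 2.3 Discrete approximation of the common noise

Write $\omega$ for a realisation of the common noise, and $\tilde{\mathbb E}$ for the expectation over the idiosyncratic variables only. Define

$$\psi_{z,\omega}(x_i,\theta_i)=\tilde{\mathbb E}\Big[\exp\big(-zx_ie^{L(\theta_i,g_i,\omega)+\tilde R^i(\theta_i)}\big)\Big].$$

The function $\psi_{z,\omega}$ on $[0,\infty)\times\Theta$ does not depend on $i$, and it is bounded by one when $\operatorname{Re}z=1$. By conditional independence,

$$\mathbb E[e^{-zI}]=\int\prod_{i=1}^d\psi_{z,\omega}(x_i,\theta_i)\,\mathbb Q(d\omega).$$

From now on,

$$\gamma=1-\frac h{m+2}.$$

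**Proposition 2.3.** Under Assumption 2.1 there are at most $\exp(C\ell^\gamma)$ points $\omega_j\in\Omega_\ell$ and weights $p_j\ge0$ with $\sum_jp_j\le1$, such that

$$\Big|\mathbb E[e^{-zI}]-\sum_jp_j\prod_{i=1}^d\psi_{z,\omega_j}(x_i,\theta_i)\Big|\le Ce^{-\ell}(1+|x|_1)$$

for all $d,x,\theta$ and all $z$ with $\operatorname{Re}z=1$ and $|z|\le\ell^b$.

*Proof.* Put

$$q=\frac{2h}{(1+2h)(m+2)},\qquad\lambda=\ell^q,\qquad\delta=e^{-\lambda},\qquad n=\lceil2\ell/\lambda\rceil .$$

*Step One: a partition of $\Omega_\ell$.* The ball $\{\|f\|\le\ell\}$ can be divided into $\exp(C\lambda^{m+1})$ Borel sets of diameter at most $\delta$ in the uniform norm on $\Theta$. Indeed, truncation at degree $C\lambda$ causes an error of at most $\delta/4$. There remain $J\le C\lambda^m$ coefficients in $[-\ell,\ell]$, and we divide the range of each into intervals of length $\delta/(2J)$.

Partition $\Omega_\ell$ according to the value of $N$ and the sets that contain $Y_{\tau_j}$, $G_j$ and $\Sigma_j$ for $j<N$. By Proposition 2.1 and the choice of $q$, the number of cells is at most

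$$\exp\big(C\ell^{1/(1+2h)}\lambda^{m+1}\big)=\exp(C\ell^{1-q}).$$

*Step Two: choice of the points.* By (2.6), $\|R\|+\|\Sigma\|\le e^{3\ell}$ on $\Omega_\ell$. So the truncations $\hat R$ and $\hat\Sigma$ at degree $C\ell$ are within $e^{-2\ell}$ of $R$ and $\Sigma$ on $\Theta$. Let $\zeta(\omega)$ be the vector of their coefficients. It has dimension at most $\ell^C$ and is bounded on $\Omega_\ell$.

On each cell we use (A2) to replace $\mathbb Q$ by a measure with at most $\ell^{Cn}$ atoms in that cell, which integrates all polynomials in $\zeta$ of degree at most $n$ exactly. The total number of atoms is at most $\exp(C\ell^{1-q}\log\ell)$. Since $h<1/2$, we have $1-q<\gamma$, and the count is as claimed. These choices do not depend on $d,x,\theta$ or $z$.

*Step Three: removal of negligible assets.* Fix $d,x,\theta,z$, a cell $\mathcal C$ and a point $\omega_0\in\mathcal C$. Call $i$ *active* if $S(\theta_i,\omega_0)\le2\ell^b$. On $\mathcal C$, the value $S(\theta_i,\cdot)$ varies by a factor of at most $e^\delta\le2$.

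Let $\omega\in\mathcal C$. If $i$ is not active, Proposition 2.1 gives

$$\tilde{\mathbb E}[e^{L(\theta_i,g_i)}]=e^{R(\theta_i)}\le e^{-\ell^b}.$$

If $i$ is active, then $|\tilde a(\theta_i)|\sqrt{\Sigma(\theta_i)}\le C\ell^b$, and a Gaussian shift gives

$$\tilde{\mathbb E}\big[e^{L(\theta_i,g_i)}1_{\{|g_i|>\ell^{b+1}\}}\big]\le2e^{R(\theta_i)}e^{-\ell^{2b+2}/8}\le e^{-\ell^b}.$$

Let $I'$ be the sum of $X^i$ over the active $i$ with $|g_i|\le\ell^{b+1}$. By Remark 2.1, for every $\omega\in\mathcal C$,

$$\tilde{\mathbb E}\big|e^{-zI}-e^{-zI'}\big|\le\ell^be^{-\ell^b}|x|_1\le e^{-\ell}|x|_1.\tag{2.8}$$

*Step Four: polynomial approximation on a cell.* Freeze all $g_i$ and $\tilde R^i$. The set of indices in $I'$ is then the same for all $\omega\in\mathcal C$. For these indices, (2.6) shows that $R(\theta_i)$ and $\Sigma(\theta_i)$ vary by at most $\ell^C\delta$ on $\mathcal C$. Indeed, each sum has at most $\ell$ terms, and every factor is bounded by $\ell^C$ and varies by at most $\ell^C\delta$.

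Regard the expression $L$ in (2.1) as a function $L_i$ of the pair $(R,\Sigma)$. Since $\Sigma\ge c\ell^{-2/h}$, this function is holomorphic and $\ell^C$-Lipschitz on the complex ball of radius $\ell^{-b}$ around $(R,\Sigma)(\theta_i,\omega_0)$. Put $P_i(\omega)=(\hat R,\hat\Sigma)(\theta_i,\omega)$, which is linear in $\zeta(\omega)$. Summing over the indices in $I'$, define

$$F_\omega(t)=\exp\Big(-z\sum_ix_ie^{\tilde R^i(\theta_i)}\exp L_i\big(P_i(\omega_0)+t(P_i(\omega)-P_i(\omega_0))\big)\Big).$$

The Lipschitz bound in $\log y$ from Remark 2.1 gives

$$|F_\omega(1)-e^{-zI'(\omega)}|\le\ell^Ce^{-2\ell}\le e^{-\ell}.$$

For complex $t$ with $|t|\le e^{\lambda/2}$, the argument of each $L_i$ stays in the ball above, and

$$|\operatorname{Im}L_i|\le\ell^Ce^{-\lambda/2}\le\frac1{2|z|}.$$

By (2.2), $F_\omega$ is holomorphic and bounded by one on this disc. So its Taylor polynomial of degree $n$ at zero approximates $F_\omega(1)$ within $\sum_{k>n}e^{-k\lambda/2}\le e^{-\ell}$. By the chain rule, the $k$-th Taylor coefficient is a homogeneous polynomial of degree $k$ in $\zeta(\omega)-\zeta(\omega_0)$.

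Thus, on $\mathcal C$, the function $e^{-zI'}$ is within $2e^{-\ell}$ of a polynomial in $\zeta$ of degree at most $n$. Its integrals over $\mathcal C$ under $\mathbb Q$ and under the discrete measure differ by at most $4e^{-\ell}\mathbb Q(\mathcal C)$. To finish, we apply $\tilde{\mathbb E}$, use (2.8), sum over the cells, and add $\mathbb Q(\Omega_\ell^c)\le e^{-\ell}$. ∎

**Theorem 2.1.** Under Assumption 2.1 there is a constant $\mathfrak C$ with the following property. For every $\varepsilon\in(0,1/2)$ there are $M\le\exp(\mathfrak C\log^\gamma(1/\varepsilon))$ numbers $\mathsf w_j\in\mathbb C$ with $\sum_j|\mathsf w_j|\le2$, and functions $\psi_j:[0,\infty)\times\Theta\to\mathbb C$ bounded by one, such that

$$\Big|U_d(x,\theta)-\sum_{j=1}^M\mathsf w_j\prod_{i=1}^d\psi_j(x_i,\theta_i)\Big|\le\varepsilon(1+|x|_1)\tag{2.9}$$

simultaneously for all $d\in\mathbb N$, $x\in[0,\infty)^d$ and $\theta\in\Theta^d$.

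*Proof.* Combine Propositions 2.2 and 2.3 with $\ell=C+\log(1/\varepsilon)$. The weights are the products $w_kp_j$, and the functions are the $\psi_{z_k,\omega_j}$. ∎

**Remark 2.2.** So far we have used only that the fields $\tilde R^i$ are independent of everything else, identically distributed, and satisfy $\mathbb E[e^{\tilde R^i(\theta)}]\le1$. Theorem 2.1 therefore also holds when these independent components are of Heston or jump type.

### 2.4 DNN approximation of the pricing function

We first show that one small set of features approximates all the functions $\psi_{z,\omega}$. In the next two lemmas $\Lambda\ge\ell$ is a second accuracy parameter, and $(x,\theta)$ denotes the input of a single asset. We call $(z,\omega)$ *admissible* if $\omega\in\Omega_\ell$, $\operatorname{Re}z=1$ and $|z|\le\ell^b$.

**Lemma 2.3.** Under Assumption 2.1 there is a constant $p$ such that the following holds with $s=\Lambda^{-p}$ and $x_*=\exp(-4\Lambda^{b+2})$, for every admissible $(z,\omega)$.

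1. $|\psi_{z,\omega}-1|\le Ce^{-\Lambda}$ on $[0,x_*]\times\Theta$.
2. For each $v=(x_v,\theta_v)\in[x_*,e^\Lambda]\times\Theta$ there is a holomorphic function $f_v$, bounded by one, on the polydisc
$$\Delta_v=\{|x/x_v-1|<s,\ |\theta-\theta_v|_\infty<s\},$$
such that $|\psi_{z,\omega}-f_v|\le Ce^{-\Lambda}$ on $\Delta_v\cap([x_*,e^\Lambda]\times\Theta)$.

*Proof.* Note that $\omega\in\Omega_\Lambda$. Let $\tilde\Omega_\Lambda$ and $\tilde S$ be the objects of Proposition 2.1 for the second model. If $\tilde R=0$, take the whole space and $\tilde S=0$. At a cost of $2e^{-\Lambda}$, we restrict the expectation defining $\psi_{z,\omega}$ to $\tilde\Omega_\Lambda\cap\{|g|\le\Lambda\}$.

Since $L\le R+g^2/2$, Proposition 2.1 gives on this event, for $\theta\in\Theta$,

$$L+\tilde R\le3\Lambda^{b+2},\qquad\text{and}\qquad L+\tilde R\le-\Lambda^{b+2}\ \text{ if }\ \max(S,\tilde S)\ge3\Lambda^{b+2}.\tag{2.10}$$

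The first inequality proves part 1.

For part 2, fix a realisation in this event. By Cauchy's estimates, each $Y_{\tau_j}$ of either model changes by at most $1/2$ between $\theta_v$ and any complex $\theta$ with $|\theta-\theta_v|_\infty\le\Lambda^{-2}$.

Suppose first that $\max(S,\tilde S)(\theta_v)\ge6\Lambda^{b+2}$. Then the second inequality in (2.10) holds at the real points under consideration. The integrand is within $e^{-\Lambda}$ of one there, and we replace it by one.

Otherwise, (2.6) bounds $R$, $\Sigma$ and $\tilde R$ by $\Lambda^C$ on the complex polydisc of radius $\Lambda^{-2}$. They are therefore $\Lambda^C$-Lipschitz on the polydisc of half that radius. Recall that $\Sigma(\theta_v)\ge c\Lambda^{-2/h}$ and $|g|\le\Lambda$. For a large constant $p$, the function $\log x+L+\tilde R$ is then holomorphic on $\Delta_v$, and its imaginary part is at most $1/(2\Lambda^b)$ in modulus. By (2.2), the integrand is holomorphic and bounded by one on $\Delta_v$.

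Let $f_v$ be the restricted expectation of the integrand so modified. ∎

**Lemma 2.4.** Under Assumption 2.1 there is a DNN $\Phi:\mathbb R^{1+m}\to\mathbb R^D$, with $D$ and $\operatorname{size}(\Phi)$ at most $\Lambda^C$, that has the following property. For every admissible $(z,\omega)$ and every $k\in\mathbb N$ there is $\mathbf c\in\mathbb C^D$ with

$$\big|(1-\psi_{z,\omega})^k-\mathbf c\cdot\Phi\big|\le C4^ke^{-\Lambda}\qquad\text{on }[0,e^\Lambda]\times\Theta .$$

*Proof.* The network first replaces $x$ by $\max(x,x_*)$, which is harmless by Lemma 2.3(1). On $[x_*,e^\Lambda]\times\Theta$ take a tensor grid that is geometric in $x$ with ratio at most $1+s/2$, and equidistant in $\theta$ with mesh at most $s/2$. At most $\Lambda^C$ nodes $v$ are needed.

Let $\varphi_v$ be the tensor products of the piecewise linear hat functions of this grid. They form a partition of unity. On the support of $\varphi_v$, the local coordinates

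$$y_v=s^{-1}(x/x_v-1,\ \theta-\theta_v)$$

lie in $[-1/2,1/2]^{m+1}$. Our features are the functions $\varphi_v\,y_v^\alpha$ with $\max_i\alpha_i\le2\Lambda$. There are $D\le\Lambda^C$ of them.

We have $|(1-\psi_{z,\omega})^k-(1-f_v)^k|\le Ck2^ke^{-\Lambda}$ on the support of $\varphi_v$. The Taylor coefficients of $(1-f_v)^k$ in $y_v$ are bounded by $2^k$. Truncation at coordinate degree $2\Lambda$ therefore costs at most $C2^k2^{-2\Lambda}$ there. Summing over the partition of unity gives the claimed estimate for the exact features, with coefficients bounded by $2^k$.

Clipping the coordinates of $y_v$ to $[-1,1]$ does not change the features. Each feature is then a product of at most $C\Lambda$ factors in $[-1,1]$, and each factor is computed exactly by a network of constant size. By (A4) we can compute all features within $e^{-2\Lambda}$ with total size $\Lambda^C$. This adds an error of at most $D2^ke^{-2\Lambda}$. ∎

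**Theorem 2.2.** Under Assumption 2.1 there are constants $\mathfrak C,\mathfrak p$ with the following property. For all $d\in\mathbb N$ and $\varepsilon\in(0,1/2)$ there is a DNN of the form

$$U_{\varepsilon,d}(x,\theta)=\Psi\Big(\sum_{i=1}^d\Phi(x_i,\theta_i)\Big),$$

where $\Phi$ has size and output dimension at most $\mathfrak C\log^{\mathfrak p}(d/\varepsilon)$, such that

$$\text{(i)}\quad\operatorname{size}(U_{\varepsilon,d})\le\mathfrak C\Big(d+\exp\big(\mathfrak C\log^\gamma(1/\varepsilon)\big)\Big)\log^{\mathfrak p}(d/\varepsilon),$$

$$\text{(ii)}\quad|U_d(x,\theta)-U_{\varepsilon,d}(x,\theta)|\le\varepsilon\quad\text{for all }\theta\in\Theta^d\text{ and }x\in[0,\infty)^d\text{ with }|x|_1\le1/\varepsilon .$$

*Proof.* Take $\ell=C_1+2\log(1/\varepsilon)$ with $C_1$ large. Propositions 2.2 and 2.3 give a sum as in (2.9), with $M\le\exp(C\ell^\gamma)$ terms, whose error is at most $\varepsilon/2$ for $|x|_1\le1/\varepsilon$. We may take its real part. Since $\sum_j|\mathsf w_j|\le2$, it suffices to approximate each term

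$$\operatorname{Re}(\mathsf u\,\Pi),\qquad\Pi=\prod_{i=1}^d\psi_{z,\omega}(x_i,\theta_i),$$

within $Ce^{-\ell}$, where $|\mathsf u|=1$ and $(z,\omega)$ is admissible.

*Step One: reduction to power sums.* Put

$$y_i=1-\psi_{z,\omega}(x_i,\theta_i),\qquad\pi_k=\sum_iy_i^k,\qquad\mathsf T=\sum_i\big(1-\psi_{1,\omega}(x_i,\theta_i)\big).$$

For $t\ge0$ we have $|e^{-zt}|=e^{-t}$ and $|1-e^{-zt}|\le\min(2,|z|t)\le4|z|(1-e^{-t})$. Consequently,

$$|\Pi|\le e^{-\mathsf T},\qquad\sum_i|y_i|\le4\ell^b\,\mathsf T.\tag{2.11}$$

Let $e_k$ be the $k$-th elementary symmetric polynomial of the $y_i$. Then $\Pi=\sum_k(-1)^ke_k$ and $|e_k|\le(\sum_i|y_i|)^k/k!$. Set $n=\lceil\ell^{b+2}\rceil$. If $\mathsf T\le2\ell$, then

$$\Big|\Pi-\sum_{k\le n}(-1)^ke_k\Big|\le\sum_{k>n}\frac{(8\ell^{b+1})^k}{k!}\le e^{-\ell}.$$

Newton's identities,

$$e_0=1,\qquad e_k=\frac1k\sum_{l=1}^k(-1)^{l-1}e_{k-l}\,\pi_l,$$

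compute $e_1,\dots,e_n$ from $\pi_1,\dots,\pi_n$ with $O(n^2)$ operations. When $\mathsf T\le2\ell$, all these numbers are bounded by $(8\ell^{b+1})^n$. Each of the $n$ stages then amplifies errors smaller than one by a factor of at most $C(8\ell^{b+1})^n$. The total amplification is at most $\exp(\ell^C)$.

By (A4), there are therefore a constant $C_2$ and a network of size $\ell^C$ with the following property. If $\mathsf T\le2\ell$ and the inputs are within $\exp(-\ell^{C_2})$ of $\pi_1,\dots,\pi_n$, then its output $o$ is within $Ce^{-\ell}$ of $\operatorname{Re}(\mathsf u\Pi)$.

*Step Two: the inputs.* Take $\Phi$ from Lemma 2.4 with $\Lambda=\log d+\ell^{C_3}$, where $C_3$ is so large that $Cd\,4^ne^{-\Lambda}\le\exp(-\ell^{C_2})$. Note that $x_i\le1/\varepsilon\le e^\Lambda$. Linear functions of $\sum_i\Phi(x_i,\theta_i)$ then provide $\pi_1,\dots,\pi_n$ to the required accuracy. They also provide a real number $\hat{\mathsf T}$ with $|\hat{\mathsf T}-\mathsf T|\le1$.

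*Step Three: large values of $\mathsf T$.* Put $\varkappa=\min(1,(\ell+1-\hat{\mathsf T})^+)$ and replace $o$ by $\max(-\varkappa,\min(\varkappa,o))$. ReLU networks perform these operations exactly. There are three cases.

- If $\varkappa=1$, then $\mathsf T\le2\ell$, so $o$ is accurate. Clipping to $[-1,1]$ does not increase the error.
- If $0<\varkappa<1$, then $\ell-1\le\mathsf T\le2\ell$. By (2.11), both $\Pi$ and $o$ are at most $Ce^{-\ell}$ in modulus.
- If $\varkappa=0$, then the output is zero, and $|\Pi|\le e^{-\ell}$ by (2.11).

In every case the error is at most $Ce^{-\ell}$.

*Step Four: size.* Let $\Psi$ be the sum of these $M$ networks with weights $|\mathsf w_j|$. For large $C_1$ we obtain (ii). Moreover $\operatorname{size}(\Psi)\le M\Lambda^C$, and (A5) gives

$$\operatorname{size}(U_{\varepsilon,d})\le C\big(d\operatorname{size}(\Phi)+\operatorname{size}(\Psi)\big)\le(d+M)\Lambda^C .$$

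This proves (i). ∎

**Remark 2.3.** The put with strike $K>0$ has price $KU_d(x/K,\theta)$, so the same network covers other strikes. The uniform error also controls the calibration step. Take finitely many quotes in the range of (ii), expressed in units of their strikes, and measure misfit by the largest absolute pricing error. A parameter that minimises the misfit of $U_{\varepsilon,d}$ then has true misfit within $2\varepsilon$ of the optimum.

## 3 Deep Calibration of a Multi-Asset Rough Bergomi Model

We consider $d$ assets with dynamics

$$\begin{aligned}dX^i_t&=X^i_t\sqrt{V^i_t}\,dW^i_t,\qquad X^i_0=x_i,\\V^i_t&=\nu_i\exp\Big(\eta_i\sqrt{2H_i}\int_0^t(t-s)^{H_i-1/2}d\bar B^i_s-\tfrac12\eta_i^2t^{2H_i}\Big),\\\bar B^i&=\sum_{k=1}^r\beta_{i,k}B^k,\qquad W^i=\sum_{k=0}^ra_{i,k}B^k+\tilde a_i\tilde W^i,\end{aligned}\tag{3.1}$$

where $|\beta_i|=1$ and $|a_i|^2+\tilde a_i^2=1$. Each pair $(X^i,V^i)$ is a rough Bergomi model [2] with correlation $\rho_i=\sum_{k\ge1}a_{i,k}\beta_{i,k}$. No process is stopped or truncated.

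### 3.1 DNN approximation of basket prices

**Assumption 3.1.** The number $r$ is fixed. The maturity and the parameters satisfy

$$T\in[\underline T,\overline T],\quad\nu_i\in[\underline\nu,\overline\nu],\quad\eta_i\in[0,\overline\eta],\quad H_i\in[\underline H,1/2],\quad a_{i,0}\ge\underline a,$$

where all the named bounds are fixed, positive and finite.

**Corollary 3.1.** Under Assumption 3.1, Theorems 2.1 and 2.2 hold for the price $\mathbb E[(1-\sum_iX^i_T)^+]$ in the model (3.1), with

$$\theta_i=(T,\nu_i,\eta_i,H_i,\beta_i,a_i,\tilde a_i),\qquad\gamma=1-\frac{\underline H}{4r+16}.$$

In particular, for every $\delta>0$, networks of size at most $C_\delta\,d^{1+\delta}\varepsilon^{-\delta}$ have uniform error at most $\varepsilon$ for $|x|_1\le1/\varepsilon$.

*Proof.* Brownian scaling reduces the maturity to one, with

$$\mu(\theta,t)=\tfrac12\log(\nu T)-\tfrac14\eta^2(Tt)^{2H},\qquad\mathcal K(\theta,t)=\tfrac12\eta\,T^H\sqrt{2H}\;t^{H-1/2}\beta .$$

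Drop the two normalisations and let the loadings range over $[-1,1]$, keeping $a_0\ge\underline a$. The parameters then lie in a box of dimension $m=2r+6$. On a small complex neighbourhood of this box the coefficients are holomorphic and $\operatorname{Re}H\ge\underline H/2$. Differentiating in $t$ verifies Assumption 2.1 with $h=\underline H/2$. ∎

If all $\rho_i\le0$, the assets are true martingales [10], and put–call parity gives the same network bound for basket calls.

### 3.2 A lower bound for the separation rank

Let $\operatorname{rank}_\varepsilon(U_d)$ be the smallest $M$ for which there are arbitrary complex functions $\psi_{j,i}$ with

$$\Big|U_d(x,\theta)-\sum_{j=1}^M\prod_{i=1}^d\psi_{j,i}(x_i,\theta_i)\Big|\le\varepsilon(1+|x|_1)\qquad\text{on }[0,\infty)^d\times\Theta^d .$$

We show that the bound of Theorem 2.1 cannot be improved to a power of $\log(1/\varepsilon)$, even in the following special case.

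**Assumption 3.2.** In (3.1), $r=1$, $T=1$, $\beta_i=1$, $\tilde a_i=0$ and $a_i=(\sqrt{1-\rho^2},\rho)$. The values $\nu>0$, $\eta>0$ and $\rho\in(-1,1)$ are fixed and shared by all assets. The only parameter is $H_i\in[\underline H,\overline H]$, where $0<\underline H<\overline H\le1/2$.

For $n\in\mathbb N$ put $H_i=\underline H+i(\overline H-\underline H)/n$, $i=1,\dots,n$. For $J\subset\{1,\dots,n\}$ put $I_J=\sum_{i\in J}e^{R(H_i)}$.

**Lemma 3.1.** Under Assumption 3.2, for all large $n$, the smallest eigenvalue of the $2^n\times2^n$ matrix

$$\mathsf K_{J,J'}=\mathbb E\big[e^{-I_J-I_{J'}}\big]$$

is at least $e^{-7n^5}$.

*Proof. Step One: linear independence of the volatility paths.* Let $\sigma_t=(e^{Y_t(H_i)})_{i\le n}$ and $\mathsf G=\int_0^1\sigma_t\sigma_t^\top dt$. Choose a constant $C_1$, independent of $n$, such that each of the events $\{\Gamma\le C_1\}$ and $\{\|R\|\le C_1\}$ has probability at least $9/10$.

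Fix times $t_k\in[(2k-1)/(2n),k/n]$ for $k=1,\dots,n$, and put $t_0=0$. Given $B^1$ up to time $t_{k-1}$, the vector $(Y_{t_k}(H_i))_i$ is Gaussian with covariance

$$\frac{\eta^2}4\,\frac{2\sqrt{H_iH_j}}{H_i+H_j}\,u^{H_i+H_j},\qquad u=t_k-t_{k-1}\ge\frac1{2n}.$$

By Cauchy's determinant formula, the determinant of this matrix is

$$(\eta/2)^{2n}\prod_iu^{2H_i}\prod_{i<j}\Big(\frac{H_i-H_j}{H_i+H_j}\Big)^2\ge e^{-Cn^2\log n}.$$

So the conditional density of $\sigma_{t_k}$ on the cube $[e^{-C_1},e^{C_1}]^n$ is at most $e^{Cn^2\log n}$. The part of this cube within distance $e^{-n^3}$ of a hyperplane has volume at most $e^{Cn-n^3}$.

The number $|\det(\sigma_{t_1},\dots,\sigma_{t_n})|$ is the product of the distances of each $\sigma_{t_k}$ from the span of its predecessors. A union bound over $k$ gives, for large $n$,

$$\mathbb Q\big(\Gamma\le C_1,\ |\det(\sigma_{t_1},\dots,\sigma_{t_n})|<e^{-n^4}\big)\le\frac1{10}.$$

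By Fubini's theorem and Markov's inequality, with probability at least $7/10$ the determinant is at least $e^{-n^4}$ in modulus for at least half of the tuples $(t_k)$, in Lebesgue measure. On that event, Andréief's identity gives

$$\det\mathsf G=\int_{t_1<\dots<t_n}\det(\sigma_{t_1},\dots,\sigma_{t_n})^2\,dt\ge\tfrac12(2n)^{-n}e^{-2n^4}\ge e^{-3n^4}.$$

*Step Two: a density bound.* The event $\Omega'=\{\det\mathsf G\ge e^{-3n^4},\ \|R\|\le C_1\}$ has probability at least $3/5$. Given $B^1$, the vector $(R(H_i))_i$ is Gaussian with covariance $(1-\rho^2)\mathsf G$. Put $\xi_i=\exp(-e^{R(H_i)})$. On $[-C_1,C_1]^n$ this change of variables multiplies densities by at most $C^n$. Hence, for Borel sets $O\subset[0,1]^n$,

$$\mathbb Q(\Omega'\cap\{\xi\in O\})\le e^{2n^4}\operatorname{Leb}(O).\tag{3.2}$$

*Step Three: multilinear polynomials.* Let $P(y)=\sum_Jv_J\prod_{i\in J}y_i$ with real coefficients. We claim that, for $0<s\le1/2$,

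$$\operatorname{Leb}\big\{y\in[0,1]^n:|P(y)|<s^n|v|_\infty\big\}\le4ns.\tag{3.3}$$

For $n=1$, write $P=v_0+v_1y$. The set is empty if $|v_1|<|v|_\infty/2$, and otherwise it has length at most $4s$. In general write $P=P_0+y_nP_1$. One of $P_0,P_1$ has a coefficient of modulus $|v|_\infty$. By induction, $\max(|P_0|,|P_1|)\ge s^{n-1}|v|_\infty$ outside a set of measure $4(n-1)s$. The case $n=1$, applied in $y_n$, gives (3.3).

Now let $|v|_2=1$, so that $|v|_\infty\ge2^{-n/2}$, and take $s=e^{-3n^4}$. By (3.2) and (3.3), $|P(\xi)|\ge s^n2^{-n/2}$ with probability at least $1/2$. Therefore

$$v^\top\mathsf Kv=\mathbb E[P(\xi)^2]\ge2^{-n-1}e^{-6n^5}\ge e^{-7n^5}.\qquad∎$$

**Theorem 3.1.** Under Assumption 3.2 there are $c,\mathfrak C,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0)$ and all $d\ge2\log^{1/5}(1/\varepsilon)$,

$$\exp\big(c\log^{1/5}(1/\varepsilon)\big)\le\operatorname{rank}_\varepsilon(U_d)\le\exp\big(\mathfrak C\log^{1-\underline H/6}(1/\varepsilon)\big).$$

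*Proof.* The upper bound is Theorem 2.1 with $m=1$ and $h=\underline H/2$.

For the lower bound, put $\ell=\log(1/\varepsilon)$ and $n=\lfloor(\ell/8)^{1/5}\rfloor$. We first recover the Laplace transform of the basket from a few put prices. Since $e^{-y}=\int_0^\infty(K-y)^+e^{-K}dK$ for $y\ge0$,

$$\mathbb E[e^{-I}]=\int_0^\infty U_d(x/K,\theta)\,Ke^{-K}dK .$$

Restricting the integral to $[e^{-\ell},e^\ell]$ costs at most $e^{-\ell}$.

By Proposition 2.2 and (2.2), the function $t\mapsto U_d(e^{-t}x,\theta)$ is within $Ce^{-\ell}$ of a function that is holomorphic and bounded by two on $\{|\operatorname{Im}t|<\ell^{-b}/2\}$. After rescaling $[-\ell,\ell]$ to $[-1,1]$, this strip contains a Bernstein ellipse with parameter $1+c\ell^{-b-1}$. By (A3), the function is therefore within $Ce^{-\ell}$ of a polynomial of degree at most $\ell^{b+3}$ on $[-\ell,\ell]$.

Apply (A2) to the measure $Ke^{-K}dK$ on $[e^{-\ell},e^\ell]$, with the functions $1/K$ and $(\log K)^j$ for $0\le j\le\ell^{b+3}$. We obtain at most $\ell^{b+3}+2$ strikes $K_k$ and weights $q_k\ge0$, with $\sum_kq_k\le1$ and $\sum_kq_k/K_k\le1$, such that for all $x$ and $\theta$,

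$$\Big|\mathbb E[e^{-I}]-\sum_kq_k\,U_d(x/K_k,\theta)\Big|\le Ce^{-\ell}.\tag{3.4}$$

We have $d\ge2n$. Give the first $n$ assets the Hurst indices $H_1,\dots,H_n$ and the spot vector $1_J$. Give the next $n$ assets the same indices and the spot vector $1_{J'}$. Set all other spots to zero. Then $\mathbb E[e^{-I}]=\mathsf K_{J,J'}$.

Let $M=\operatorname{rank}_\varepsilon(U_d)$, and insert a separated approximation with $M$ terms into (3.4). Each product contributes a matrix in $(J,J')$ of rank at most one. So $\mathsf K$ is entrywise within $(C+2n)e^{-\ell}$ of a matrix of rank at most $M(\ell^{b+3}+2)$. In operator norm, the distance is at most

$$2^n(C+2n)e^{-8n^5}<e^{-7n^5}.$$

By Lemma 3.1 the approximating matrix is invertible. Hence $M(\ell^{b+3}+2)\ge2^n$, which proves the lower bound for small $\varepsilon$. ∎

**Remark 3.1.** The proof uses only the matrix rank across the split between the first $n$ assets and the others. The lower bound therefore also holds for the largest rank of a tensor-train approximation with one core per asset and the same error criterion.

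## A Appendix

### A.1 Auxiliary results

**(A1) Borell–TIS inequality** [1]. Let $F$ be an almost surely finite supremum of countably many centred, jointly Gaussian variables with variances at most $\sigma^2$. Then $\mathbb Q(F\ge\mathbb E[F]+t)\le e^{-t^2/(2\sigma^2)}$ for all $t\ge0$.

**(A2) Richter's theorem** [17, 4]. Given a finite positive measure on a measurable space and $k$ integrable real functions, there is a positive measure with at most $k$ atoms under which these functions have the same integrals.

**(A3) Bernstein's estimate** [18, Chapter 8]. For $\varrho>1$, the Bernstein ellipse with parameter $\varrho$ is the region bounded by $\{(w+w^{-1})/2:|w|=\varrho\}$. If $f$ is holomorphic and bounded by $F$ there, its $k$-th Chebyshev coefficient is at most $2F\varrho^{-k}$ in modulus. Truncation at degree $n$ thus has error at most $2F\varrho^{-n}/(\varrho-1)$ on $[-1,1]$. On a product of $m$ ellipses, the estimate in each variable gives $|f_\alpha|\le2^mF\varrho^{-|\alpha|}$.

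### A.2 Deep neural networks

A DNN is an alternating composition of affine maps and the componentwise function $y\mapsto\max(y,0)$, beginning and ending with an affine map. As in [5], its size is the number of non-zero weights and biases. Complex numbers are represented by their real and imaginary parts.

**(A4) Multiplication** [19, Proposition 3, after rescaling]. For $F\ge1$ and $\delta\in(0,1/2)$, there is a DNN of size and depth at most $C\log(F/\delta)$ that approximates $(u,v)\mapsto uv$ within $\delta$ on $[-F,F]^2$. The constant $C$ is absolute.

**(A5) Network calculus** [16, Section 2]. The composition of two DNNs is realised by a DNN of at most twice their total size. DNNs of equal depth can be run in parallel, or their outputs added, within their total size. The identity on $\mathbb R^k$ is realised with $l$ layers and size at most $2kl$, which allows depths to be equalised and intermediate values to be carried forward.
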